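\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\fa}{\mathfrak{A}}
\newcommand{\fb}{\mathfrak{B}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\aut}{Aut}
\DeclareMathOperator{\pol}{Pol}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Weak near-unanimity and cyclic symmetries\\
of injective templates without imaginaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We lift the theorem of Mar\'oti and McKenzie on weak near-unanimity (WNU) operations to a class of infinite templates. Consider model-complete cores that have a binary injective polymorphism, and an $\omega$-categorical expansion with no algebraicity and weak elimination of imaginaries. If such a core is a first-order reduct of a homogeneous Ramsey structure in a finite relational signature, then it either pp-interprets $K_3$ with parameters or has pseudo-WNU polymorphisms of all large prime arities. For these templates, this answers a question of Barto, Bodor, Kozik, Mottet and Pinsker. The question remains open in general. We also drop the assumption on the ground structure. For such a core which contains $\neq$ and does not pp-construct $K_3$, we show that a pseudo-version of the cyclic identity of prime arity $q$ holds precisely when every finite structure it pp-interprets with parameters has a cyclic polymorphism of arity $q$.
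\end{abstract}

\section{Introduction}

\subsection{The story}

The algebraic theory of finite-domain Constraint Satisfaction Problems (CSPs) rests on a few identities. A finite core that does not pp-interpret $K_3$ with parameters has a weak near-unanimity (WNU) polymorphism, by a theorem of Mar\'oti and McKenzie~\cite{MM}. Barto and Kozik~\cite{Cyclic} showed that it even has cyclic polymorphisms of all large prime arities. Zhuk's proof of the CSP dichotomy~\cite{Zhuk} starts from a WNU polymorphism.

For $\omega$-categorical model-complete cores, one expects identities to hold only up to outer unary operations. The first such \emph{pseudo-identity} was the pseudo-Siggers identity of Barto and Pinsker~\cite{Topo}. Barto, Bodor, Kozik, Mottet and Pinsker~\cite{Sym} obtained all pseudo-identities that come from non-bipartite graphs. They also showed that the theorem of Mar\'oti and McKenzie fails for $\omega$-categorical structures. Their counterexample pp-interprets infinitely many finite structures, each of which rules out one arity. This leaves two questions.
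\begin{itemize}
\item[(i)] Are finite structures the only obstacle to lifting these identities?
\item[(ii)] Do pseudo-WNU polymorphisms exist for first-order reducts of finitely bounded homogeneous structures, the class for which a complexity dichotomy is conjectured?
\end{itemize}
Question (ii) is posed in the conclusion of~\cite{Sym}. The evidence for it comes from complexity classifications, such as those of~\cite{BK,Graphs,Posets}, which proceed one ground structure at a time; see~\cite{Book}. A general result in a related direction is due to Brunar, Kozik, Nagy and Pinsker~\cite{Sorrows}. They obtain 4-ary pseudo-Siggers polymorphisms under a conservativity assumption which, as they point out, excludes binary injective polymorphisms.

\subsection{Our contributions}

We address both questions under two assumptions. The first is that the template has a binary injective polymorphism, as many of the classified tractable templates do. The second is that it is \emph{plain}. This holds whenever it is a first-order reduct of an $\omega$-categorical structure with no algebraicity and weak elimination of imaginaries; the definition is in Section~\ref{sec:groups}. For example, all first-order reducts of $(\mathbb Q;<)$, the random graph, the Henson graphs, the random hypergraphs, the random tournament and the random partial order are plain.

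\subsubsection{Mar\'oti and McKenzie, for reducts of Ramsey structures}
Our main result gives a positive answer to (ii) under these assumptions, provided that the ground structure is Ramsey. Its proof involves no classification and does not need finite boundedness.

\begin{theorem}\label{thm:wnu}
Let $\fa$ be a plain model-complete core with a binary injective polymorphism. Assume that $\fa$ is a first-order reduct of a homogeneous Ramsey structure in a finite relational signature. Then the following are equivalent.
\begin{enumerate}
\item $\fa$ does not pp-interpret $K_3$ with parameters.
\item $\fa$ has a pseudo-WNU polymorphism of some arity at least $3$.
\item $\fa$ has pseudo-WNU polymorphisms of all sufficiently large prime arities.
\end{enumerate}
\end{theorem}

\subsubsection{Barto and Kozik, for $\omega$-categorical structures}
Write $\sigma$ for the cyclic shift of $q$-tuples. The full pseudo-cyclic identity cannot hold even in $(\mathbb Q;<,\neq)$. Indeed, for an injective $w\in\mathbb Q^q$ it would force the distinct values $f(w),f(\sigma w),\dots$ to increase, or to decrease, around a cycle.

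This obstruction compares a tuple with its own shifts, and we exclude just such comparisons. Call $W\subseteq A^q$ \emph{shift-free} if no two distinct members of $W$ are cyclic shifts of each other. A polymorphism $f$ of $\fa$ is \emph{pseudo-cyclic on $W$} if there are self-embeddings $u_0,\dots,u_{q-1}$ of $\fa$ with
\[
u_0(f(w))=u_1(f(\sigma w))=\dots=u_{q-1}(f(\sigma^{q-1}w))
\]
for all $w\in W$. For $q\geq3$, the set of all tuples $(y,x,\dots,x)$ is shift-free, and being pseudo-cyclic on it means being a pseudo-WNU.

\begin{theorem}\label{thm:cyclic}
Let $\fa$ be a plain $\omega$-categorical model-complete core which contains the relation $\neq$, has a binary injective polymorphism, and does not pp-construct $K_3$. For every prime $q$, the following are equivalent.
\begin{enumerate}
\item For every shift-free $W\subseteq A^q$, some polymorphism of $\fa$ is pseudo-cyclic on $W$.
\item Every finite structure pp-interpretable in $\fa$ with parameters has a cyclic polymorphism of arity $q$.
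\item No nonempty finite disjoint union of directed $q$-cycles is pp-interpretable in $\fa$ with parameters.
\end{enumerate}
\end{theorem}

So for these structures and these identities, the answer to (i) is yes. In particular, such a structure can lack pseudo-WNU polymorphisms only if its finite interpretations obstruct the cyclic identity in every odd prime arity. This is how the counterexample of~\cite{Sym} works.

\subsubsection{A tool for cyclic relations}
Both theorems use the following statement. A relation $R$ is \emph{cyclic} if $\sigma R=R$. Two of its tuples are \emph{connected} if one can pass from one to the other inside $R$, changing one coordinate at a time.

\begin{theorem}\label{thm:loop}
Let $\fa$ be a finite or $\omega$-categorical model-complete core that does not pp-construct $K_3$, and let $q\geq 2$. Let $R\subseteq (A^d)^q$ be a cyclic relation invariant under $\pol(\fa)$, in which some tuple $x$ is connected to $\sigma x$. Then for every coloring of $A^d$ with finitely many colors, $R$ contains a tuple whose $q$ coordinates have the same color.
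\end{theorem}

For $q=2$ and the coloring by orbits, this is close to the pseudoloop theorems of~\cite{Topo,Sym}. A loop lemma for cyclic relations under other hypotheses is part of the theory of smooth approximations~\cite{Smooth}. Our proof replaces the relation by a circle, as in the topological approach to promise CSPs~\cite{KOWZ}, and then approximates Lipschitz functions on tori by juntas. A complexity-theoretic relative, the NP-hardness of coloring 3-colorable graphs with constantly many colors, was recently announced in~\cite{OpenAI}. We do not use that result. The analytic method may well overlap with ours, and we claim no priority for it.

\subsubsection{What is left open}
We do not settle (ii) in full. Theorem~\ref{thm:wnu} says nothing about templates that are not plain or have no binary injective polymorphism. It also needs the Ramsey assumption, which is now known not to be automatic~\cite{BHK}. Section~\ref{sec:conclusion} shows where the method stops.

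\section{Preliminaries}

\subsection{Relations}

Structures are relational and at most countable, and the domain of $\fa$ is $A$. We use pp-definitions and pp-interpretations, with and without parameters, as in~\cite{Sym}, and pp-constructions as in~\cite{Wonder}. For finite $F\subseteq A$, we write $(\fa,F)$ for the expansion of $\fa$ by the relations $\{a\}$ with $a\in F$.

Tuples of length $q$ are indexed by $\mathbb Z_q$, and $(\sigma x)_i=x_{i+1}$. We call members of $A^q$ \emph{words}. In a relation $R\subseteq(A^d)^q$, a tuple has $q$ \emph{coordinates} and $dq$ \emph{entries}. The classes of connectedness are the \emph{components} of $R$. If $R$ is invariant under an operation, then so is its connectedness relation, since the arguments can be moved one after the other.

\subsection{Groups, cores, Ramsey structures}\label{sec:groups}

For a permutation group $G$ on $A$, let $G_F$ be the pointwise stabilizer of $F$. We call $G$ \emph{plain} if it is oligomorphic and, for all finite $F,F'\subseteq A$,
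\begin{itemize}
\item all orbits of $G_F$ on $A\setminus F$ are infinite, and
\item $G_F$ and $G_{F'}$ generate $G_{F\cap F'}$.
\end{itemize}
For automorphism groups of $\omega$-categorical structures, this is the group-theoretic form of having no algebraicity and weak elimination of imaginaries; see~\cite{JT}. A structure is \emph{plain} if its automorphism group has a plain subgroup.

A structure is a \emph{model-complete core} if each of its endomorphisms agrees with an automorphism on every finite set. An operation $f$ is \emph{idempotent on $F$} if $f(a,\dots,a)=a$ for all $a\in F$. In a model-complete core, any polymorphism becomes idempotent on a given finite set after composing it with an automorphism.

We use two standard consequences of K\H{o}nig's lemma for an oligomorphic group $G$; see~\cite{Topo,Canon}.
\begin{itemize}
\item[(C1)] For operations $f_1,f_2,\dots$ of the same arity, there is an operation $f$ which, on each finite set, agrees with some $\alpha f_n$, $\alpha\in G$, for infinitely many $n$.
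\item[(C2)] Let $(a^i_w)_{w\in W}$, $i\in\mathbb Z_q$, be countable families such that for each finite $W_0\subseteq W$, the restrictions to $W_0$ lie in one $G$-orbit. Then there are maps $u_i$ in the closure of $G$ such that $u_i(a^i_w)$ does not depend on $i$.
\end{itemize}

If $\fb$ is a homogeneous Ramsey structure, then $\aut(\fb)$ is extremely amenable~\cite{KPT}, and so is each $\aut(\fb)_F$~\cite{BPT}. In particular, all continuous actions of these stabilizers on finite sets are trivial.

\subsection{Polymorphisms and identities}

Arguments of operations are indexed by finite sets. For $f\colon A^L\to A$ and $\pi\colon L\to L'$, the \emph{minor} $f^\pi\colon A^{L'}\to A$ is given by $f^\pi(x)=f(x\circ\pi)$. For $t\colon A^{L'}\to A$, the \emph{star product} $t*f\colon A^{L'\times L}\to A$ applies $f$ to each row and then $t$ to the results.

A \emph{minor condition} consists of finitely many symbols $u$, each with a finite set $L_u$ of labels, and finitely many constraints $(u,\pi,v)$ with $\pi\colon L_u\to L_v$. It is \emph{nontrivial} if there are no labels $\lambda(u)\in L_u$ with $\pi(\lambda(u))=\lambda(v)$ for all constraints. It \emph{holds on $Y\subseteq A$} if there are polymorphisms $f_u\colon A^{L_u}\to A$ such that $f_u^\pi$ and $f_v$ agree on $Y^{L_v}$ for all constraints.

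A \emph{Siggers} operation satisfies
\[
s(x,y,x,z,y,z)=s(y,x,z,x,z,y).
\]
A polymorphism is \emph{pseudo-Siggers} if this holds after applying a suitable endomorphism to each side.

\begin{fact}\label{fact:known}
Let $\fa$ be a finite or $\omega$-categorical model-complete core.
\begin{enumerate}
\item[(a)] A nonempty relation is pp-definable in $\fa$ iff it is invariant under $\pol(\fa)$~\cite{BN}.
\item[(b)] $\fa$ does not pp-construct $K_3$ iff on every finite set some nontrivial minor condition holds. This property passes to every $(\fa,F)$, and implies that $\fa$ does not pp-interpret $K_3$ with parameters~\cite{Wonder}.
\item[(c)] $\fa$ does not pp-interpret $K_3$ with parameters iff it has a pseudo-Siggers polymorphism~\cite{Topo}.
\item[(d)] If $\fa$ is a first-order reduct of a homogeneous structure in a finite relational signature, then the properties in (b) and (c) are equivalent~\cite{BKOPP}.
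\end{enumerate}
\end{fact}

In (b), we may assume that the $f_u$ are idempotent on the given finite set $Y$. To see this, pass to a nontrivial connected part of the condition. Its operations agree on the diagonal of $Y$, so a single automorphism makes all of them idempotent on $Y$.

\section{Pseudo-cyclic polymorphisms}\label{sec:cyclic}

Here we derive Theorem~\ref{thm:cyclic} from Theorem~\ref{thm:loop}, whose proof occupies Section~\ref{sec:loop}. The idea is to find a cyclic relation with only finitely many components. These components form a finite structure interpretable in $\fa$, and a component fixed by the shift is exactly what Theorem~\ref{thm:loop} asks for.

\subsection{Adding inequality}

The first lemma shows that including $\neq$ in Theorem~\ref{thm:cyclic} does not affect the assumption about $K_3$.

\begin{lemma}\label{lem:neq}
Let $\fa$ be an $\omega$-categorical model-complete core with a binary injective polymorphism $g$. If $\fa$ does not pp-construct $K_3$, then neither does $(\fa,\neq)$.
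\end{lemma}

\begin{proof}
Let a nontrivial condition $\Sigma$ hold on a finite set $Y$, witnessed by operations $f_u$ that are idempotent on $Y$. We define a new condition. It has a symbol $o$ with labels $\{1,2\}$, and for each symbol $u$ of $\Sigma$ and $j\in\{1,2\}$ a symbol $u^j$ with labels $L_u\cup\{\ast\}$. Each constraint from $u$ to $v$ gives constraints from $u^j$ to $v^j$ that fix $\ast$. In addition, $u^j$ is mapped to $o$ by sending $L_u$ to $j$ and $\ast$ to $3-j$.

A solution with label $j$ at $o$ would solve $\Sigma$ on the symbols $u^j$, so the new condition is nontrivial. It holds on $Y$, as witnessed by
\[
f_o=g,\quad f_{u^1}(x,y)=g(f_u(x),y),\quad f_{u^2}(x,y)=g(y,f_u(x)).
\]
All these operations preserve $\neq$, because $g$ is injective.
\end{proof}

\subsection{The algebra of components}\label{sec:components}

Let $\fa$ satisfy the hypotheses of Theorem~\ref{thm:cyclic}, and let $G\leq\aut(\fa)$ be plain. Star powers of a binary injection, and their minors along surjective maps, give injective polymorphisms of all arities.

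Fix a prime $q$, a shift-free set $W\subseteq A^q$, and a finite set $F\subseteq A$ for which the set $W_F$ of nonconstant words in $W\cap F^q$ is nonempty. For a $q$-ary operation $f$, let $x^f$ be the $q$-tuple with coordinates
\[
x^f_i=\bigl(f(\sigma^i w)\bigr)_{w\in W_F}.
\]
Let $R$ consist of the tuples $x^f$, where $f\in\pol(\fa)$ is idempotent on $F$ and injective on $F^q$.

The relation $R$ is nonempty and cyclic. It is invariant under $\pol(\fa,F)$, because all polymorphisms preserve $\neq$. Since $q$ is prime and $W$ is shift-free, the words $\sigma^iw$, for $i\in\mathbb Z_q$ and $w\in W_F$, are pairwise distinct. Hence the entries of each tuple in $R$ are pairwise distinct and lie outside $F$.

\begin{lemma}\label{lem:finite}
The set $Y$ of components of $R$ is finite.
\end{lemma}

\begin{proof}
The relation $R$ is a union of finitely many $G_F$-orbits, so it suffices to show that each orbit lies in one component. Let $x\in R$, and let $E$ be its set of entries. As $G$ is plain, the groups $G_{F\cup E\setminus\{a\}}$, $a\in E$, generate $G_F$. Write $\alpha\in G_F$ as a product $h_1\cdots h_n$ of elements of these groups. In the sequence $x,h_1x,h_1h_2x,\dots,\alpha x$, consecutive tuples differ in at most one entry.
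\end{proof}

Both $\sigma$ and $\pol(\fa,F)$ act on $Y$, and the two actions commute. By Fact~\ref{fact:known}(a), the set $Y$ with the graph of $\sigma$ is pp-interpretable in $(\fa,F)$.

\begin{lemma}\label{lem:reduction}
Suppose that $\sigma$ has a fixed point on $Y$ for every choice of $F$. Then some polymorphism of $\fa$ is pseudo-cyclic on $W$.
\end{lemma}

\begin{proof}
We may assume that $W$ contains a nonconstant word. Apply Theorem~\ref{thm:loop} to $(\fa,F)$ and $R$, with the coloring by orbits of $\aut(\fa)_F$. We get a polymorphism $f$, idempotent on $F$, for which all $x^f_i$ lie in one such orbit. Thus the $q$ families $(f(\sigma^iw))_{w\in W\cap F^q}$, now including the constant words, lie in one $\aut(\fa)$-orbit. Let $F$ increase to $A$, and apply (C1) and (C2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cyclic}}

\emph{2) implies 3).} If $y_0\to y_1\to\dots\to y_0$ is a $q$-cycle and $c$ is a cyclic polymorphism, then $c(y_0,\dots,y_{q-1})$ has a loop.

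\emph{3) implies 2).} The $q$-ary polymorphisms of a finite structure form a relation pp-definable in it, and the graph of $f\mapsto f\circ\sigma$ is pp-definable too. If this map has no fixed point, then its graph is a disjoint union of $q$-cycles.

\emph{3) implies 1).} The digraph of $\sigma$ on $Y$ consists of loops and $q$-cycles. By 3) it has a loop, so Lemma~\ref{lem:reduction} applies.

\emph{1) implies 3).} Suppose that a finite disjoint union $D$ of $q$-cycles has a $d$-dimensional pp-interpretation with parameters. Let the finite set $F$ contain the parameters and the entries of a representative of each element of $D$. Then $\aut(\fa)_F$ fixes every element of $D$.

Let $y_0,\dots,y_{q-1}\in F^d$ represent a cycle, and let $g$ be an injective $q$-ary polymorphism that is idempotent on $F$. The tuples $y'_i=g(y_i,y_{i+1},\dots,y_{i-1})$ again represent a cycle. For each $j\leq d$, the word $w_j$ formed by their $j$th entries is either a constant word over $F$ or has no letter in $F$.

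All orbits of $G_F$ outside $F$ are infinite. By Neumann's separation lemma, we can therefore move each $y_i'$ by an element of $G_F$ so that distinct $y'_i$ share no entries outside $F$. Then the words $w_j$ and the constant words over $F$ form a shift-free set $W$.

Take $f$ pseudo-cyclic on $W$ and, without loss of generality, idempotent on $F$. The tuples $f(y'_0,\dots,y'_{q-1})$ and $f(y'_1,\dots,y'_0)$ lie in one $\aut(\fa)_F$-orbit, so they represent the same element of $D$. They also represent an edge, which is impossible. \qed

\section{Pseudo-WNUs over Ramsey structures}\label{sec:ramsey}

The set $Y$ grows with both $q$ and $F$, so we cannot simply choose $q>|Y|$. Instead we show that, for words with at most two distinct letters, part of $Y$ is controlled by a single finite algebra that depends on neither $q$ nor $F$. This algebra need not have a Siggers term. The following lemma, proved in Appendix~\ref{app:fixed}, shows that its size is nevertheless a bound.

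\begin{lemma}\label{lem:fixed}
Let $\mathbf T$ be a finite algebra with one 6-ary operation. Let $\mathbf Y$ be a homomorphic image of a subalgebra of a finite power of $\mathbf T$, and assume that the operation of $\mathbf Y$ is idempotent and Siggers. If $q>|T|$ is prime, then every automorphism $\sigma$ of $\mathbf Y$ with $\sigma^q=\mathrm{id}$ has a fixed point.
\end{lemma}

We prove a refined version of Theorem~\ref{thm:wnu}.

\begin{theorem}\label{thm:refined}
Let $\fa$ be as in Theorem~\ref{thm:wnu}, and assume that it does not pp-interpret $K_3$ with parameters. Then there is an $N$ such that for every prime $q>N$, and every shift-free set $W\subseteq A^q$ of words with at most two distinct letters each, some polymorphism of $\fa$ is pseudo-cyclic on $W$.
\end{theorem}

Let $\fb$ be the Ramsey structure, and let $k\geq2$ bound the arities of its relations. By homogeneity, the $\aut(\fb)$-orbit of a tuple is determined by the orbits of its subtuples of length at most $k$. By Fact~\ref{fact:known}(d) and Lemma~\ref{lem:neq}, we may assume that $\fa$ contains $\neq$ and does not pp-construct $K_3$. So Section~\ref{sec:components} applies, and $\fa$ has a pseudo-Siggers polymorphism.

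\subsection{An algebra of behaviors}

Call an $m$-ary polymorphism $f$ of $\fa$ \emph{uniform} if
\begin{itemize}
\item its diagonal $x\mapsto f(x,\dots,x)$ is an embedding of $\fb$, and
\item for tuples $a_1,\dots,a_m$ of equal length, the $\aut(\fb)$-orbit of $f(a_1,\dots,a_m)$ depends only on the $\aut(\fb)$-orbit of the concatenation of $a_1,\dots,a_m$.
\end{itemize}
The resulting map on orbits is the \emph{behavior} of $f$. It is determined by tuples of length $k$, so the set $M_m$ of behaviors of $m$-ary uniform polymorphisms is finite. Minors and star products of uniform polymorphisms are uniform, and their behaviors depend only on the behaviors of the constituents.

\begin{lemma}\label{lem:uniform}
$\fa$ has a uniform pseudo-Siggers polymorphism, and uniform injective polymorphisms of all arities.
\end{lemma}

\begin{proof}
Let $f$ be a polymorphism. Make it idempotent on larger and larger finite sets using automorphisms of $\fa$, and apply (C1) to the group $\aut(\fb)$. This gives a polymorphism $f'$ whose diagonal is an embedding of $\fb$.

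The group $\aut(\fb)$ is extremely amenable and acts diagonally on $A^m$. By the canonization theorem~\cite{BPT,Canon}, some pointwise limit of operations
\[
\alpha f'(\beta x_1,\dots,\beta x_m),\qquad \alpha,\beta\in\aut(\fb),
\]
satisfies the second condition as well. Both steps preserve injectivity. They also preserve the property that the two sides of the Siggers identity give, on every finite set, tuples in the same $\aut(\fa)$-orbit. By (C2), this property is equivalent to being pseudo-Siggers.
\end{proof}

Fix a uniform pseudo-Siggers polymorphism $s$. We let it act on behaviors. Given uniform $m$-ary $f_1,\dots,f_6$ with diagonals $e_1,\dots,e_6$, let $p_j$ be the minor of $f_1*\dots*f_6$ along the $j$th projection $[m]^6\to[m]$. Explicitly,
\[
p_j(x_1,\dots,x_m)=e_1\cdots e_{j-1}\,f_j(e'_jx_1,\dots,e'_jx_m),
\]
where $e_j'=e_{j+1}\cdots e_6$. Thus $p_j$ has the same behavior as $f_j$, and all $p_j$ have the same diagonal. Put
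\[
\hat s(f_1,\dots,f_6)=s(p_1,\dots,p_6).
\]
This is a minor of $s*f_1*\dots*f_6$. Hence it is uniform, and $\hat s$ induces an operation on $M_m$. We obtain a finite algebra $\mathbf M_m$. The formula for $p_j$ shows that each $\pi\colon[m]\to[m']$ induces a homomorphism $\mathbf M_m\to\mathbf M_{m'}$, by $f\mapsto f^\pi$.

\subsection{Proof of Theorem~\ref{thm:refined}}

Put $N=|M_{2^k}|$. Let $q>N$ and $W$ be as in the statement, and let $F$, $R$, $Y$ be as in Section~\ref{sec:components}. By Lemma~\ref{lem:reduction}, it suffices to find a fixed point of $\sigma$ on $Y$.

\emph{An operation on $Y$.} Let the finite set $F'\supseteq F$ contain the entries of a representative of each component. Choose $s'=\alpha s$, with $\alpha\in\aut(\fb)$, so that $s'$ is idempotent on $F'$. It induces an idempotent operation on $Y$, giving an algebra $\mathbf Y$ with automorphism $\sigma$.

On $F'$, the two sides of the Siggers identity for $s'$ differ by an automorphism of $\fa$. Taking $x=y=z$ shows that this automorphism fixes $F'$ pointwise. It therefore fixes every component, and the operation of $\mathbf Y$ is Siggers.

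\emph{From behaviors to components.} Let $I\subseteq M_q$ be the set of behaviors of injective uniform polymorphisms. It is nonempty, and it is closed under $\hat s$ because $s$ preserves $\neq$.

For an injective uniform $f$, choose $\beta\in\aut(\fb)$ so that $\beta f$ is idempotent on $F$. Let $\kappa(f)$ be the component of $x^{\beta f}$. The group $\aut(\fb)_F$ acts continuously on the finite set $Y$, hence trivially. So $\kappa(f)$ depends only on the $\aut(\fb)$-orbit of the tuple
\begin{equation}\label{eq:tuple}
\bigl(x^f,\ (f(a,\dots,a))_{a\in F}\bigr).
\end{equation}
In particular, $\kappa$ is a well-defined map $I\to Y$.

We check that it is a homomorphism. Let $f=\hat s(f_1,\dots,f_6)$ with injective $f_j$. A single $\beta\in\aut(\fb)$ makes all $\beta p_j$ idempotent on $F$, and $x^{\beta p_j}$ lies in the component $\kappa(f_j)$. As $s$ is uniform, the restrictions of $f$ and of $s'(\beta p_1,\dots,\beta p_6)$ to $F^q$ lie in the same $\aut(\fb)$-orbit. The latter operation is idempotent on $F$. Hence
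\[
\kappa(f)=s'(\kappa(f_1),\dots,\kappa(f_6)).
\]
So $\kappa(I)$ is the universe of a subalgebra $\mathbf Y_0$ of $\mathbf Y$. It is $\sigma$-invariant, since $\kappa(f\circ\sigma)=\sigma\kappa(f)$.

\emph{Bounding the arity.} Any $k$ entries of \eqref{eq:tuple} are values of $f$ at $k$ words with at most two letters each. These words factor through a common map $\pi\colon\mathbb Z_q\to[2^k]$, which records the letter that each word has at a given position. So the orbit of these $k$ entries is determined by the behavior of $f^\pi$.

Consequently, $\kappa(f)$ is determined by the behaviors of all the minors $f^\pi$ of arity $2^k$. This exhibits $\mathbf Y_0$ as a homomorphic image of a subalgebra of a finite power of $\mathbf M_{2^k}$. Lemma~\ref{lem:fixed} gives the fixed point. \qed

\begin{proof}[Proof of Theorem~\ref{thm:wnu}]
Theorem~\ref{thm:refined}, applied to the words $(y,x,\dots,x)$, shows that 1) implies 3). Clearly 3) implies 2).

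Now assume 2), and suppose that $K_3$ is pp-interpretable with parameters. Let $F$ contain the parameters and the entries of representatives of the three vertices. Make the pseudo-WNU idempotent on $F$. As in the proof above, it induces an idempotent WNU polymorphism of $K_3$. This is impossible, because all idempotent polymorphisms of $K_3$ are projections.
\end{proof}

\section{Proof of Theorem~\ref{thm:loop}}\label{sec:loop}

Fix $\fa$ and $R$ as in the theorem, and suppose that $c\colon A^d\to[N]$ is a coloring under which no tuple of $R$ is monochromatic. In three steps, we assign short lists of arguments to polymorphisms, in a way that is too consistent for the following lemma. It is a version for polymorphism clones of the list-based gap theorems of~\cite{Gap,Baby}, and is proved in Appendix~\ref{app:lists}.

\begin{lemma}\label{lem:lists}
For every finite $X\subseteq A$ and every $K$, there is a finite set $\mathcal E$ of pairs $(f,\pi)$, where $f\colon A^L\to A$ is a polymorphism and $\pi$ maps $L$ to a finite set, with the following property. If each polymorphism $f$ is assigned a set $P(f)$ of at most $K$ of its arguments, depending only on the restriction of $f$ to $X$, then
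\[
\pi(P(f))\cap P(f^\pi)=\emptyset\quad\text{for some }(f,\pi)\in\mathcal E.
\]
\end{lemma}

Let $\TT=\mathbb R/\mathbb Z$. Powers of $\TT$ and of $[0,1]$ carry the uniform measure and the maximum metric. A map into $[0,1]^N$ is \emph{$\Lambda$-Lipschitz} if each of its $N$ components is, and $\|\cdot\|$ is the Euclidean norm. We use two known results.

\begin{fact}[Austin~\cite{Austin}]\label{fact:junta}
For all $N$, $\Lambda$ and $\varepsilon>0$, there is a $K$ such that every $\Lambda$-Lipschitz map $H$ from a finite power of $\TT$ or of $[0,1]$ to $[0,1]^N$ satisfies $\EE\|H-\tilde H\|^2\leq\varepsilon$ for some $\tilde H$ that depends on at most $K$ variables.
\end{fact}

\begin{fact}[Lebesgue's covering theorem, see~\cite{HW}]\label{fact:lebesgue}
If a finite open cover of an $r$-dimensional cube has no point in more than $r$ of its members, then some member meets two opposite faces.
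\end{fact}

\subsection{From the relation to Lipschitz maps}

Let $x=x^0,x^1,\dots,x^\ell=\sigma x$, with $\ell\geq1$, be tuples of $R$ such that consecutive ones differ in at most one coordinate. Setting $x^{n+\ell}=\sigma x^n$ extends this to such a sequence of period $q\ell$. Define $\beta\colon\TT\to A^d$ by $\beta(t)=x_0^{\lfloor q\ell t\rfloor}$. Then $\beta(t+i/q)=x_i^{\lfloor q\ell t\rfloor}$.

Put $\delta=1/(2q\ell)$. If $t_0,\dots,t_{q-1}$ are all at distance less than $\delta$ from one point of $\TT$, then
\begin{equation}\label{eq:circle}
\bigl(\beta(t_i+i/q)\bigr)_{i\in\mathbb Z_q}\in R.
\end{equation}
Indeed, each coordinate of this tuple comes from $x^n$ or $x^{n+1}$ for a fixed $n$, so the tuple equals one of the two. Let $X$ be the finite set of entries of the $x^n$.

For a polymorphism $f\colon A^L\to A$ and $\theta\in\TT^L$, put $\col_f(\theta)=c(f(\beta\circ\theta))$. Define $h_f\colon\TT^L\to[0,1]^N$ by
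\[
h_f(\theta)_n=\max\bigl(0,\ 1-\dist(\theta,\col_f^{-1}(n))/\delta\bigr),
\]
with value $0$ if the color $n$ does not occur. This map depends only on the restriction of $f$ to $X$. It has the following properties, where $\theta+i/q$ means adding $i/q$ to every entry.
\begin{itemize}
\item[(a)] $h_f$ is $1/\delta$-Lipschitz, and $h_f(\theta)_n=1$ for $n=\col_f(\theta)$.
\item[(b)] For all $\theta$ and $n$, there is an $i$ with $h_f(\theta+i/q)_n=0$.
\item[(c)] $\col_{f^\pi}(\theta)=\col_f(\theta\circ\pi)$ and $h_{f^\pi}(\theta)\leq h_f(\theta\circ\pi)$.
\end{itemize}
Items (a) and (c) are immediate. If (b) failed, there would be points $\theta^i$ at distance less than $\delta$ from $\theta$ with $\col_f(\theta^i+i/q)=n$ for all $i$. Applying $f$ to the tuples given by \eqref{eq:circle} would then produce a monochromatic tuple in $R$.

For $G\colon\TT^L\to[0,1]^N$ and $a\in L$, let $\Inf_a(G)=\EE\|G-\EE_aG\|^2$, where $\EE_a$ averages over the variable $a$. This is the squared $L^2$-distance from $G$ to the maps that do not depend on $a$. Call $G$ \emph{rotating} if it is $1/\delta$-Lipschitz and for every $\varphi$ there are $n$ and $i$ with $G(\varphi)_n=1$ and $G(\varphi+i/q)_n=0$.

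\begin{lemma}[First step]\label{lem:influence}
There are $\tau>0$ and $r\geq1$, depending only on $N$, $q$ and $\delta$, such that for every rotating $G$, the number of variables $a$ with $\Inf_a(G)>2\tau$ is at least $1$ and at most $r$.
\end{lemma}

\begin{proof}
For every $\varphi$ we have $\sum_i\|G(\varphi+i/q)-\EE G\|^2\geq1/2$. So $G$ has variance at least $1/(2q)$. Let $K_0$ be given by Fact~\ref{fact:junta} for the error $1/(4q)$. The conditional expectation of $G$ on some $K_0$ variables then has variance at least $1/(4q)$. By the Efron--Stein inequality, one of these variables has $\Inf_a(G)\geq1/(4qK_0)$. Put $\tau=1/(9qK_0)$.

The variance of a $[0,1]$-valued function on $\TT$ is at most its total variation. Hence $\Inf_a(G)\leq\sum_n\EE|\partial_aG_n|$. The Lipschitz condition gives $\sum_a|\partial_aG_n|\leq1/\delta$ almost everywhere. So the influences sum to at most $N/\delta$, and any $r\geq N/(2\delta\tau)$ works.
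\end{proof}

\subsection{Interpolating between minors}

Fix $\tau$ and $r$ as above. Consider pairs $e_j=(f_j,\pi_j)$, for $j\in[r]$, where $f_j$ is a polymorphism. Put $g_j=f_j^{\pi_j}$.

For $S\subseteq[r]$, let $F_S$ be the star product with $r$ levels whose $j$th level is $f_j$ if $j\in S$, and $g_j$ otherwise. Level $1$ is innermost. The set $L_S$ of arguments of $F_S$ is a product of $r$ sets. For $T\subseteq S$, the maps $\pi_j$ give a map $\pi_{ST}\colon L_S\to L_T$ with $F_T=F_S^{\pi_{ST}}$.

For $z\in[0,2]^r$, put $z'_j=\min(z_j,1)$ and $z''_j=\max(z_j-1,0)$, and define
\begin{align*}
\mu_S(z)&=\textstyle\prod_{j\in S}z'_j\prod_{j\notin S}(1-z'_j),\\
\lambda_T(z)&=\textstyle\prod_{j\in T}z''_j\prod_{j\notin T}(1-z''_j),\\
t_T(z)&=\lambda_T(z)/\textstyle\max_U\lambda_U(z).
\end{align*}
The $\mu_S$ sum to $1$, and some $t_T$ equals $1$. Moreover,
\begin{equation}\label{eq:nested}
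\mu_S(z)>0\text{ and }t_T(z)>0\ \text{ imply }\ T\subseteq S.
\end{equation}
Let $\xi=(\xi_T)_{T\subseteq[r]}$ with $\xi_T\in[0,1]^{L_T}$, and let $\varphi\in\TT^{L_\emptyset}$. Put
\begin{align*}
\theta_S(z,\xi)&=\sum_{T\subseteq S}t_T(z)\,\xi_T\circ\pi_{ST}\pmod 1,\\
G_{z,\xi}(\varphi)&=\sum_S\mu_S(z)\,h_{F_S}\bigl(\theta_S(z,\xi)+\varphi\circ\pi_{S\emptyset}\bigr).
\end{align*}

Each $G_{z,\xi}$ is rotating. Indeed, by \eqref{eq:nested}, all points at which the summands with $\mu_S(z)>0$ are evaluated pull back to the same point $\theta\in\TT^{L_{[r]}}$. By (a) and (c), the value $G_{z,\xi}(\varphi)$ is at most $h_{F_{[r]}}(\theta)$, and equals $1$ at the color of $\theta$. Now use (b).

Since $\max_U\lambda_U\geq2^{-r}$, the value $G_{z,\xi}(\varphi)$ is Lipschitz in $z$ and in $\xi$, with a constant depending only on $r$ and $\delta$. We can thus fix a finite grid $Z\subseteq[0,2]^r$, independent of the $e_j$, with the following property. Every $z$ can be rounded to a point of $Z$, lying on all faces that contain $z$, while changing each $\Inf_a(G_{z,\xi})$ by at most $\tau$.

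For $z\in Z$, consider $H_z(\xi)=G_{z,\xi}(0)$ as a function of the variables $\xi_T(l)$ with $t_T(z)>0$. By Fact~\ref{fact:junta}, there is a map $\tilde H_z$ with
\[
\EE\|H_z-\tilde H_z\|^2\leq\tau/|Z|
\]
which depends only on a set $D_z$ of at most $K_1$ variables. Here $K_1$ is independent of the $e_j$. We choose $\tilde H_z$ and $D_z$ so that they depend only on the function $H_z$.

Let $P_j^-$ be the set of $j$th components of the indices $l$ of the variables in $D_z$, where $z$ ranges over the grid points with $z_j=0$. Define $P_j^+$ in the same way from the grid points with $z_j=2$. On the first of these faces, all $S$ and $T$ of positive weight omit $j$. On the second, they all contain $j$. Therefore:
\begin{itemize}
\item $P_j^-$ is a set of arguments of $g_j$, and it depends on $e_j$ only through $g_j$;
\item $P_j^+$ is a set of arguments of $f_j$, and it depends on $e_j$ only through $f_j$.
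\end{itemize}
Both sets have at most $|Z|K_1$ elements, and may also depend on the $e_i$ with $i\neq j$.

\begin{lemma}[Second step]\label{lem:meet}
For all $e_1,\dots,e_r$, there is a $j$ with $\pi_j(P_j^+)\cap P_j^-\neq\emptyset$.
\end{lemma}

\begin{proof}
For $z\in Z$, pick $T$ with $t_T(z)=1$. Let $\xi\oplus\varphi$ arise from $\xi$ by adding $\varphi\circ\pi_{T\emptyset}$ to $\xi_T$ modulo $1$. For fixed $\varphi$, this preserves the measure. By \eqref{eq:nested}, we have $H_z(\xi\oplus\varphi)=G_{z,\xi}(\varphi)$. Averaging over $\xi$, we find a single $\xi$ such that
\[
\EE_\varphi\|G_{z,\xi}(\varphi)-\tilde H_z(\xi\oplus\varphi)\|^2\leq\tau\quad\text{for all }z\in Z.
\]
If $\Inf_a(G_{z,\xi})>\tau$, then $\tilde H_z(\xi\oplus\varphi)$ must depend on $\varphi_a$. In that case $a=\pi_{T\emptyset}(l)$ for some variable $\xi_T(l)$ in $D_z$.

Fix this $\xi$. By Lemma~\ref{lem:influence}, the open sets
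\[
U_a=\{z:\Inf_a(G_{z,\xi})>2\tau\},\qquad a\in L_\emptyset,
\]
cover the cube, and no point lies in more than $r$ of them. By Fact~\ref{fact:lebesgue}, some $U_a$ meets both faces $z_j=0$ and $z_j=2$, for some $j$. After rounding, $a$ has influence greater than $\tau$ at a grid point on each of these faces. So the $j$th component of $a$ lies in $P_j^-$ and in $\pi_j(P_j^+)$.
\end{proof}

\subsection{Third step}

We now choose the $e_j$ so as to contradict Lemma~\ref{lem:meet}. Put $X_1=X$ and $K=2|Z|K_1$. For $j=1,\dots,r$ in turn, let $\mathcal E_j$ be given by Lemma~\ref{lem:lists} for the set $X_j$ and the bound $K\prod_{i<j}|\mathcal E_i|$. Let $X_{j+1}$ be the set of values that the operations in $\mathcal E_j$ take on $X_j$.

If $e_i\in\mathcal E_i$ for all $i$, then the restriction of $F_S$ to $X$ depends only on the restriction of its $j$th level to $X_j$, for each $j$. The same is then true of the sets $P_j^-$ and $P_j^+$.

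Choose $e_r,e_{r-1},\dots,e_1$ in this order. Suppose that the $e_i$ with $i>j$ have been chosen. Assign to a function on $X_j$ the union of the sets $P_j^+$ and $P_j^-$ that it receives as the restriction of $f_j$ and of $g_j$, respectively, over all choices of $e_i\in\mathcal E_i$ for $i<j$. This union has at most $K\prod_{i<j}|\mathcal E_i|$ elements.

By Lemma~\ref{lem:lists}, some $e_j\in\mathcal E_j$ satisfies $\pi_j(P_j^+)\cap P_j^-=\emptyset$, however the remaining $e_i$ are chosen. In the end this holds for every $j$, contradicting Lemma~\ref{lem:meet}. Theorem~\ref{thm:loop} is proved. \qed

\section{Conclusion}\label{sec:conclusion}

Three problems separate our results from a complete picture.

\subsubsection{Infinitely many components}
Plainness and injectivity serve to make the set of components finite, and some assumption of this kind is needed for our method. Consider the tractable temporal relation~\cite{BK} given by
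\[
(x=y<z)\vee(y=z<x)\vee(z=x<y).
\]
In each of its components, the minimum and the two positions that attain it are constant. So no tuple is connected to its shift, although the relation has tuples within one orbit. A proof covering all reducts of finitely bounded homogeneous structures would have to explain such relations too.

\subsubsection{Exact arities}
Theorem~\ref{thm:cyclic} characterizes a condition that is stronger than having a pseudo-WNU. Under its hypotheses, does a pseudo-WNU of arity $n\geq 3$ exist as soon as every finite structure pp-interpretable with parameters has a WNU polymorphism of arity $n$?

\subsubsection{Ramsey expansions}
The Ramsey property is used only in Section~\ref{sec:ramsey}, to obtain a bound on $q$ that does not depend on $F$. Does Theorem~\ref{thm:wnu} hold without it?

\appendices

\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

We use two results about a finite algebra $\mathbf P$ with an idempotent Siggers operation. First, $\mathbf P$ has a cyclic term of every prime arity greater than $|P|$~\cite{Cyclic}.

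The second comes from tame congruence theory~\cite[Theorems 2.8, 7.11, 9.6 and Chapter~4]{HM}. A \emph{minimal set} is an inclusion-minimal image of a nonconstant unary polynomial. If $\mathbf P$ is simple, then one of the following holds.
\begin{itemize}
\item $\mathbf P$ has a Mal'tsev term.
\item Every minimal set $U$ has two elements, and for all $a\neq b$ some unary polynomial with image $U$ separates $a$ and $b$.
\end{itemize}

A \emph{complex} on an algebra with operation $s$ is a family of subsets, called \emph{faces}, with the following properties. It contains all singletons, it is closed under subsets, and $s(K_1,\dots,K_6)$ is a face whenever $K_1,\dots,K_6$ are. Polynomials then map faces to faces.

\emph{Making $\mathbf T$ idempotent.} Let $u(x)=s(x,\dots,x)$, and choose $j\geq1$ with $u^{2j}=u^j$ on $T$. The operation $u^{2j-1}\circ s$ is idempotent on $u^j(T)$. On $Y$ it coincides with $s$, since $u$ is the identity there. Applying $u^j$ to the subalgebra that maps onto $\mathbf Y$, we see that we may replace $\mathbf T$ by this idempotent algebra.

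\emph{A minimal counterexample.} Suppose that $(\mathbf Y,\sigma)$ is a counterexample with $|Y|$ minimal. Then $\mathbf Y$ has no proper nonempty $\sigma$-invariant subuniverse. It also has no $\sigma$-invariant congruence other than equality and $Y^2$. Indeed, $\sigma$ would have a fixed point on the quotient, and by idempotency this block would be a proper invariant subuniverse.

Let $\eta$ be a maximal congruence of $\mathbf Y$. Put $\mathbf P=\mathbf Y/\eta$ and $p_i(y)=\sigma^iy/\eta$. The kernels of the $p_i$ intersect in a $\sigma$-invariant congruence, so $\mathbf Y$ embeds into $\mathbf P^q$. If $\mathbf P$ had a cyclic term $c$ of arity $q$, then $\sigma$ would fix $c(y,\sigma y,\dots,\sigma^{q-1}y)$. Hence $|P|\geq q>|T|$.

\emph{A complex on $\mathbf P$.} Choose a surjective homomorphism $h\colon\mathbf D\to\mathbf P$ with $\mathbf D\leq\mathbf T^n$ and $n$ minimal. For $t\in T$, the set $D_t$ of tuples in $D$ with first entry $t$ is a subuniverse. The subsets of the sets $h(D_t)$ form a complex $\mathcal K$. By the minimality of $n$, the set $P$ is not a face. Since $|P|>|T|$, some face has two elements.

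Suppose that $\mathbf P$ has a Mal'tsev term $m$. Then the pairs that lie in a face form a congruence, so every pair is a face. The identity
\begin{multline*}
(a,b,c_3,\dots,c_j)=m\bigl((a,b,b,\dots,b),(b,\dots,b),\\ (b,b,c_3,\dots,c_j)\bigr)
\end{multline*}
shows by induction that every set is a face, a contradiction. So the second alternative holds. In particular, every minimal set of $\mathbf P$ is a polynomial image of a face, and hence a face.

\emph{A complex on $\mathbf Y$.} Declare $X\subseteq Y$ a face if $p_i(X)\in\mathcal K$ for all $i$. This is a $\sigma$-invariant complex $\mathcal L$, and $Y$ is not one of its faces.

Let $e$ be a nonconstant unary polynomial of $\mathbf Y$ whose image has minimal size. Through $p_i$, it induces a polynomial of $\mathbf P$ with image $p_i(e(Y))$. If this image had more than two elements, then some polynomial of $\mathbf P$ would map it onto a two-element set. Lifting that polynomial to $\mathbf Y$ and composing with $e$ would contradict the choice of $e$. So each $p_i(e(Y))$ is a singleton or a minimal set, and $e(Y)\in\mathcal L$.

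Thus $\mathcal L$ has a two-element face. The transitive closure of the relation of lying in a common face is a $\sigma$-invariant congruence, so it equals $Y^2$.

\emph{An invariant face.} Consider
\[
Q=\bigl\{(y_0,\dots,y_{q-1}):\{\sigma^iy_i: i\in\mathbb Z_q\}\in\mathcal L\bigr\}.
\]
This is a nonempty cyclic subuniverse of $\mathbf Y^q$. It has a single component. To see this, move the points $\sigma^iy_i$ one at a time to a single point of their face, and then move them one at a time along two-element faces.

Apply Theorem~\ref{thm:loop} to the finite core on $Y$ whose relations are $Q$ and all singletons, giving each element its own color. This structure has a Siggers polymorphism, so it does not pp-construct $K_3$. We obtain a constant tuple $(y,\dots,y)\in Q$.

So the $\sigma$-orbit of $y$ is a face. The subuniverse it generates is then a face as well. It is $\sigma$-invariant and therefore equals $Y$, a contradiction. \qed

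\section{Proof of Lemma~\ref{lem:lists}}\label{app:lists}

Put $Y_1=X$. Given $Y_j$, choose a nontrivial minor condition $\Sigma_j$ that holds on $Y_j$, witnessed by polymorphisms $f_u$ that are idempotent on $Y_j$. Let $Y_{j+1}\supseteq Y_j$ be the finite set of values of these operations on $Y_j$.

A \emph{stack} $w$ selects a symbol $w(j)$ of $\Sigma_j$ for each \emph{level} $j$ in a finite set $\dom w$. Put $L_w=\prod_jL_{w(j)}$. Let $f_w$ be the star product of the $f_{w(j)}$, with higher levels outside. For the empty stack it is the identity.

A \emph{reduction} from $w$ to $w'$ deletes some levels and replaces some of the remaining symbols along constraints. It induces a map $\pi\colon L_w\to L_{w'}$. The operations $f_w^\pi$ and $f_{w'}$ agree on $X$, because all inputs to level $j$ lie in $Y_j$.

Let $\mathcal E_n$ consist of the pairs $(f_w,\pi)$ arising in this way from stacks with levels at most $n$. Suppose that no $\mathcal E_n$ has the required property. By K\H{o}nig's lemma, there are sets $P(w)\subseteq L_w$ of size at most $K$, for all stacks $w$, such that
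\begin{equation}\label{eq:weak}
\pi(P(w))\cap P(w')\neq\emptyset\quad\text{for every reduction.}
\end{equation}
We derive a contradiction.

\emph{States.} A stack \emph{extends} $w$ if it arises from $w$ by adding levels, possibly none, above all levels of $w$. A \emph{state} is a triple $(w,J,Q)$, where $J\subseteq\dom w$ and $Q\subseteq L_{w|J}$, such that every extension of $w$ has an extension $w^*$ for which $P(w^*)$ projects onto $Q$. In particular, $1\leq|Q|\leq K$. The empty stack gives a state.

States can be \emph{lifted} in the following sense. Suppose that $(w,J,Q)$ is a state, $w'$ extends $w$, and $J\subseteq J'\subseteq\dom w'$. Then there is a state $(w'',J',Q')$ such that $w''$ extends $w'$ and $Q'$ projects onto $Q$. Otherwise, we could go through the finitely many candidates $Q'$, each time extending the current stack so that no further extension yields $Q'$. In the end no extension would yield $Q$, a contradiction.

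Fix a state $(w_0,J_0,Q_0)$ with $|Q_0|$ maximal. From now on we consider only its iterated lifts $(w,J,Q)$. For these, the projection $Q\to Q_0$ is a bijection. We call the point of $Q$ above $a\in Q_0$ the \emph{$a$-point} of the state.

\emph{Splitting a state.} Let $(w,J,Q)$ be such a state, let $a\in Q_0$, and let $j$ exceed all levels of $w$. For each symbol $u$ of $\Sigma_j$, add $u$ to $w$ at level $j$, and lift the state to $J\cup\{j\}$. Let $\lambda(u)$ be the $j$th component of the new $a$-point.

Since $\Sigma_j$ is nontrivial, some constraint $(u,\pi,v)$ has $\pi(\lambda(u))\neq\lambda(v)$. We keep the two lifts that belong to $u$ and to $v$. Both reduce to $v$ at level $j$, and their $a$-points have different images in $L_v$.

\emph{Spreading the states.} We maintain a stack $y$ and a finite family of states $(w,\dom y,Q)$ with positive weights that sum to $1$. Each state comes with a reduction from $w|\dom y$ to $y$, through which we regard its points as elements of $L_y$. Initially $y=w_0|J_0$, and the family consists of $(w_0,J_0,Q_0)$.

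A \emph{round} for $a\in Q_0$ treats in turn each state present at its start. To treat a state, choose a level $j$ above all levels used so far. Split the state at level $j$, giving each of the two lifts half its weight. Add the resulting symbol $v$ to $y$. Add $v$ at level $j$ to all other states too, and lift them.

Let $m_a$ be the largest total weight of a set of states with the same $a$-point in $L_y$. A round for $a$ reduces $m_a$ by a factor of at least $2$, and does not increase any other $m_b$. After finitely many rounds, $m_a<1/K$ for all $a\in Q_0$.

An element of $L_y$ can be an $a$-point for only one $a$, namely its restriction to $J_0$. So the states that have a point in $P(y)$ have total weight less than $1$. Pick a state $(w,\dom y,Q)$ with no point in $P(y)$, and an extension $w^*$ of $w$ for which $P(w^*)$ projects onto $Q$. The reduction from $w^*$ to $y$ violates \eqref{eq:weak}. \qed

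\end{document}
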